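# The Cost of Tranching in Pure-Exchange Economies with Risk-Averse Monetary Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much welfare is lost when a bounded aggregate endowment must be shared through $m$ tranches, each held by a single agent. There are $n$ agents with law-invariant monetary utilities. The distribution function $F$ of the endowment is arbitrary, provided that $|\log F|^p$ is integrable over the range of the endowment for some $p>1$. We show that the loss in any fixed economy is at most
$$\Big(\tfrac{(n-1)(2n-1)}{24}\,I^2+o(1)\Big)m^{-2},\qquad I=\int\sqrt{F'/F}\,dx .$$
The constant is attained by an economy of identical agents, and it cannot be lowered for positively homogeneous utilities. For concave Yaari utilities the loss is $o(m^{-2})$. With two agents, we also determine the largest loss over all economies at a given $m$, up to a shift of one in $m$. It equals $(I^2/4+o(1))m^{-2}$, so its constant is twice the sharp constant for a fixed economy.

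## 1. Introduction

Reinsurance towers and securitizations divide a risk by cutting its range into layers and selling each layer separately. The theory of efficient risk sharing partly explains this practice. Under strong risk aversion, every allocation is dominated by a comonotone one (Landsberger and Meilijson, 1994). For law-invariant monetary utilities, a comonotone Pareto optimum exists (Jouini et al., 2008; Filipović and Svindland, 2008). If the utilities are concave dual utilities in the sense of Yaari, each infinitesimal layer can be given to the agent who values it most. Ludkovski and Young (2009) interpret this as a justification of tranche contracts, and suggest that the conclusion may extend to other law-invariant preferences.

Ghossoub and Zhu (2024) obtain a layer rule for all law-invariant positively homogeneous monetary utilities: each layer goes to the agents who are most optimistic about it under a worst-case choice of distortions. In their numerical example, the optimum consists of four tranches. However, their condition is not sufficient, and when several agents tie it does not say how the layer is to be divided. Division can be essential. Agents with entropic utilities, for instance, share every layer proportionally (Barrieu and El Karoui, 2005). How efficient, then, can a market be if it issues only $m$ tranches and each has one holder?

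We are not aware of an earlier answer. Malamud et al. (2016) derive optimal hierarchies of deductibles, in which the layers are shared. Bernard et al. (2026) compute optimal allocations for distortion risk measures on a grid of divisible layers, and prove convergence as the grid is refined. Monetary utilities are Lipschitz in the supremum norm, so rounding an optimum to tranches gives a loss of order at most $1/m$, as in the rounding of relaxed controls (Sager et al., 2012). Quadratic rates are known for other problems, such as rationing by finitely many priority classes (Wilson, 1989). The model for our asymptotic formula is Zador's theorem on quantization (Zador, 1982; Graf and Luschgy, 2000). From that theory we borrow the scheme of combining a sharp local estimate with a crude global one.

Our main result, Theorem 4.2, identifies the sharp asymptotic bound on the loss, for a bounded endowment whose lower tail satisfies Assumption 2.2. The bound is of order $m^{-2}$. It depends on the number of agents through $(n-1)(2n-1)/24$, and on the endowment through the integral of the square root of its reversed hazard rate. It remains sharp within the class of preferences studied by Ghossoub and Zhu. The tranches that achieve it depend on preferences only through the Pareto optimum being approximated. Under the same assumption we give a bound of order $n^2/m^2$ that is uniform over economies (Theorem 3.4). For two agents we find the sharp uniform constant as well (Theorem 4.5).

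Two further ingredients come from earlier work. Lemma 3.3 is a form of the laminar partitions of Candogan and Strack (2023), and we prove it by removing the shadow of an atom, as in Beiglböck and Juillet (2016). The utilities in Proposition 3.2 are, up to sign, the adjusted Expected Shortfalls of Burzoni et al. (2022).

Section 2 sets out the problem. Section 3 reduces it to a question about stochastic dominance, and Section 4 states the sharp results. Section 5 translates them to risk measures, and Section 6 lists what remains open. The longer proofs are in the appendices.

## 2. Problem Formulation

Let $\mathcal X=L^\infty(\Omega,\mathcal F,\mathbb P)$, where the probability space is atomless. There are $n\ge2$ agents and a non-constant aggregate endowment $S\in\mathcal X$. After subtracting a constant, we assume $\operatorname{ess\,inf}S=0$, and we set $L=\operatorname{ess\,sup}S$.

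Let $F$ be the distribution function of $S$, so that $F>0$ on $(0,L)$. Put $f=F'$ where a finite derivative exists, and $f=0$ elsewhere. Atoms, gaps and singular parts are allowed. Define
$$r=\frac fF,\qquad I=\int_0^L\sqrt{r(x)}\,dx .$$

A *monetary utility* is a monotone, concave map $U:\mathcal X\to\mathbb R$ with $U(Z+c)=U(Z)+c$ for constants $c$. An *economy* is a vector $\mathbf U=(U_1,\dots,U_n)$ of law-invariant monetary utilities. An *allocation* is a vector in $\mathcal X^n$ with sum $S$. We use two known facts.

- Each $U_i$ preserves the increasing concave order $\preccurlyeq_{ICV}$ (Ghossoub and Zhu, 2024, Corollary 4.5).
- The sum $\sum_iU_i(Y_i)$ attains its maximum over allocations at some $Y_i=g_i(S)$, where the $g_i$ are non-decreasing and add up to the identity (Filipović and Svindland, 2008, Theorem 2.5).

Since cash is transferable, the maximizers of this sum are the Pareto-optimal allocations.

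Let $\Delta$ be the unit simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$ and centre $\mathbf 1/n$. A *rule* is a measurable map $h:(0,L)\to\Delta$. Its payoffs and welfare are
$$Y_i^h=\int_0^Sh_i(x)\,dx,\qquad W(h)=\sum_iU_i(Y_i^h).$$
By the second fact, $\max_hW(h)$ exists and is the largest welfare of any allocation. We call a maximizer an *optimal rule*.

**Definition 2.1.** A rule has *at most $m$ tranches* if $(0,L)$ splits into at most $m$ intervals, on each of which the rule equals a vertex of $\Delta$. The set of these rules is $\mathcal K_m$. A point where the holder changes is an *attachment point*. The *loss from $m$ tranches* is
$$\ell_m(\mathbf U)=\max_hW(h)-\sup_{k\in\mathcal K_m}W(k).$$

An agent may hold several tranches. If a tranche rule loses less than the total gain from trade, cash transfers make it individually rational, so initial endowments play no further role.

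**Assumption 2.2.** There is $p>1$ such that $\int_0^L|\log F(x)|^p\,dx<\infty$.

This holds if $S$ has an atom at $0$, or if $F(x)\ge\exp(-x^{-\beta})$ near $0$ for some $\beta<1$. It implies $I<\infty$ (Lemma A.2). Appendix B shows that the rate $m^{-2}$ can fail when $p=1$.

## 3. Tranche Allocations

### 3.1. The Cost of Tranching a Rule

For $Z\in\mathcal X$ with quantile function $q_Z$, let $Q_\alpha(Z)=\alpha^{-1}\int_0^\alpha q_Z$ for $\alpha\in(0,1]$, and $Q_0(Z)=\operatorname{ess\,inf}Z$. Each $Q_\alpha$ is a law-invariant positively homogeneous monetary utility. Moreover, $Z\preccurlyeq_{ICV}Z'$ if and only if $Q_\alpha(Z)\le Q_\alpha(Z')$ for all $\alpha$ (Shaked and Shanthikumar, 2007, Section 4.A).

For bounded measurable $u$, define the continuous function
$$Au(\alpha)=\int_0^L\Big(1-\frac{F(x)}\alpha\Big)^+u(x)\,dx\quad(0<\alpha\le1),\qquad Au(0)=0 .$$
Fubini's theorem gives $Q_\alpha(Y_i^h)=Ah_i(\alpha)$. Hence $\max_\alpha A(h_i-k_i)(\alpha)$ is the least $c$ such that $Y_i^h\preccurlyeq_{ICV}Y_i^k+c$.

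**Definition 3.1.** The *cost of tranching* a rule $h$ is
$$d_m(h)=\inf_{k\in\mathcal K_m}\ \sum_{i=1}^n\ \max_{\alpha\in[0,1]}A(h_i-k_i)(\alpha).$$

**Proposition 3.2.** *If $h$ is optimal for $\mathbf U$, then $\ell_m(\mathbf U)\le d_m(h)$. Every rule $h$ is optimal for the economy $\mathbf U^h$ given by*
$$U_i^h(Z)=\min_{\alpha\in[0,1]}\{Q_\alpha(Z)-Ah_i(\alpha)\},$$
*and $\ell_m(\mathbf U^h)=d_m(h)$ for all $m$.*

*Proof.* If $Y_i^h\preccurlyeq_{ICV}Y_i^k+c_i$, then $U_i(Y_i^h)\le U_i(Y_i^k)+c_i$. This proves the first claim. Each $U_i^h$ is a law-invariant monetary utility. In $\mathbf U^h$, any rule $k$ has welfare $-\sum_i\max A(h_i-k_i)\le0=W(h)$, which proves the rest. ∎

### 3.2. A Uniform Bound

From now on, intervals are open, and partitions ignore finitely many points.

**Lemma 3.3.** *Let $G$ be bounded and non-decreasing on a bounded interval $J$. Let $u_1,\dots,u_N\ge0$ be measurable with sum $1$ on $J$. Then $J$ has a partition into sets $D_1,\dots,D_N$, made of at most $2N-1$ intervals in total, such that*
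$$|D_j|=\int_Ju_j,\qquad\int_{D_j}G=\int_Ju_jG .$$

*Proof.* Take $J=(0,T)$ and discard the null functions. Put $\lambda_j=\int u_j$ and $g_j=\lambda_j^{-1}\int u_jG$. By Jensen's inequality,
$$\sum_j\lambda_j\phi(g_j)\le\int_J\phi(G)\quad\text{for all convex }\phi. \tag{1}$$
We prove by induction on $N$ that (1) alone yields the partition. For $N=1$, use affine $\phi$.

For $N\ge2$, apply (1) to $(G(\lambda_1)-\cdot)^+$ and $(\cdot-G(T-\lambda_1))^+$. This gives
$$\int_0^{\lambda_1}G\le\lambda_1g_1\le\int_{T-\lambda_1}^TG .$$
So some interval $D_1$ of length $\lambda_1$ has $\int_{D_1}G=\lambda_1g_1$.

Given a convex $\phi$, replace it by its chord on $[\inf_{D_1}G,\sup_{D_1}G]$. The result $\tilde\phi\ge\phi$ is convex, and
$$\int_{J\setminus D_1}\phi(G)=\int_J\tilde\phi(G)-\lambda_1\tilde\phi(g_1)\ge\sum_{j\ge2}\lambda_j\phi(g_j).$$
Remove $D_1$, close the gap, and apply the induction hypothesis. Putting $D_1$ back adds at most two intervals. ∎

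**Theorem 3.4.** *Under Assumption 2.2, every economy satisfies, for all $m\ge4n$,*
$$\ell_m(\mathbf U)\le\frac{1}{(p-1)\lfloor m/(4n)\rfloor^{2}}\int_0^L\big(2+|\log F(x)|\big)^p\,dx .$$

## 4. The Sharp Welfare Loss from Finitely Many Tranches

### 4.1. Asymptotics for a Given Rule

Let
$$\gamma(t)=t(1-t)(2-t),\qquad t\in[0,1].$$
For $\xi\in\Delta$, let $\Gamma(\xi)=\sum_i\gamma(\xi_i)$, and let $\sigma(\xi)$ be the number of positive coordinates of $\xi$. Define
$$\overline\kappa(\xi)=\sigma(\xi)\sqrt{\Gamma(\xi)},\qquad
\underline\kappa(\xi)=\begin{cases}2\sqrt{\Gamma(\xi)},&n=2,\\[2pt] \big(\sum_i\gamma(\xi_i)^{1/3}\big)^{3/2},&n\ge3.\end{cases}$$

**Theorem 4.1.** *Under Assumption 2.2, every rule $h$ satisfies*
$$\frac1{24}\Big(\int_0^L\underline\kappa(h)\sqrt r\Big)^2\le\liminf_{m\to\infty} m^2d_m(h)\le\limsup_{m\to\infty} m^2d_m(h)\le\frac1{24}\Big(\int_0^L\overline\kappa(h)\sqrt r\Big)^2 .$$
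*The first inequality holds without the assumption.*

The two bounds agree if each layer is divided equally among the agents who share it. They also agree for every rule when $n=2$, and the limit is then $\frac12\big(\int\sqrt{h_1h_2r}\big)^2$.

The function $\gamma$ has a simple interpretation. Suppose the agents take turns, and agent $i$ receives a fraction $t$ of each cycle of length $P$. Her tail mean $Q_\alpha$ then oscillates around its value under proportional sharing, and falls short of it by up to about $rP^2\gamma(t)/24$. The lower bound shows that irregular schedules cannot do better when shares are equal. For the upper bound, the main difficulty is that each agent's shortfall varies with the layer, while her cash compensation is a single number. Lemma A.6 resolves this by passing unused compensation between agents.

### 4.2. Law-Invariant Monetary Utilities

Put
$$C_n=\frac{(n-1)(2n-1)}{24}.$$

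**Theorem 4.2.** *Suppose that Assumption 2.2 holds.*

*(i) Every economy satisfies $\limsup_m m^2\ell_m(\mathbf U)\le C_nI^2$.*

*(ii) If all agents have the utility $U(Z)=\min_\alpha\{Q_\alpha(Z)-Q_\alpha(S)/n\}$, then $m^2\ell_m(\mathbf U)\to C_nI^2$.*

*(iii) For every $\varepsilon>0$, some economy of positively homogeneous utilities satisfies $\liminf_m m^2\ell_m(\mathbf U)\ge C_nI^2-\varepsilon$.*

*Proof of (i) and (ii).* Since $\gamma$ is concave on $[0,1]$,
$$\overline\kappa^2\le n^3\gamma(1/n)=(n-1)(2n-1)=\underline\kappa(\mathbf 1/n)^2 .$$
Apply Proposition 3.2 and Theorem 4.1. The economy in (ii) is $\mathbf U^h$ for $h\equiv\mathbf 1/n$. ∎

Part (iii) is proved in Appendix A.5, together with the following description of efficient tranches.

**Corollary 4.3.** *Suppose that Assumption 2.2 holds and $I>0$. In the economy of Theorem 4.2(ii), let $k^m\in\mathcal K_m$ lose $(C_nI^2+o(1))m^{-2}$. Then $k^m$ has $m\big(I^{-1}\int_B\sqrt r+o(1)\big)$ attachment points in each interval $B\subseteq(0,L)$.*

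### 4.3. Concave Dual Utilities

A concave dual utility is a Choquet integral $U_i(Z)=\int Z\,dT_i\circ\mathbb P$ with a convex distortion $T_i$.

**Corollary 4.4.** *Under Assumption 2.2, $\ell_m(\mathbf U)=o(m^{-2})$ for every economy of concave dual utilities.*

*Proof.* Here $W(h)=\int_0^L\sum_iT_i(1-F)h_i\,dx$. So it is optimal to give each layer to the first agent who maximizes $T_i(1-F(x))$. This rule takes values in the vertices of $\Delta$, where $\overline\kappa=0$. ∎

Every law-invariant positively homogeneous monetary utility is an infimum of concave dual utilities (Ghossoub and Zhu, 2024, Lemma 4.11). Allowing such infima thus raises the sharp constant from $0$ to $C_nI^2$. Dropping positive homogeneity raises it no further.

### 4.4. The Worst Economy with Two Agents

Theorem 4.2 fixes the economy before $m$ grows. We now let the economy depend on $m$.

For $J=(a,a')\subseteq(0,L)$, let $z_J\in J$ solve $\int_a^{z_J}F=\int_{z_J}^{a'}F$. Define
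$$w(J)=2z_J-a-a',\qquad w_m=\sup\ \min_{1\le j\le m}w(J_j),$$
where the supremum is over partitions of $(0,L)$ into $m$ intervals.

**Theorem 4.5.** *Let $n=2$. For every bounded non-constant $S$ and every $m\ge2$,*
$$w_{m+1}\le\sup_{\mathbf U}\ell_m(\mathbf U)\le w_{m-1}.$$
*Under Assumption 2.2,*
$$\lim_{m\to\infty}\ \sup_{\mathbf U}\ m^2\ell_m(\mathbf U)=\frac{I^2}4,\qquad\text{whereas}\qquad\sup_{\mathbf U}\ \limsup_{m\to\infty}\ m^2\ell_m(\mathbf U)=\frac{I^2}8 .$$

The proof is in Appendix C.

## 5. Tranching in Risk-Sharing Markets

### 5.1. Law-Invariant Convex Risk Measures

Let $X$ be a bounded non-constant loss, with essential bounds $\underline x$ and $\overline x$. Let $\lambda_X(x)=F_X'(x)/\mathbb P(X>x)$ be its hazard rate. Agent $i$ evaluates losses by a law-invariant convex risk measure $\rho_i$. Taking $S=\overline x-X$ and $U_i(Z)=-\rho_i(-Z)$ in Theorem 4.2 gives the following.

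**Corollary 5.1.** *Suppose that $\int_{\underline x}^{\overline x}|\log\mathbb P(X>x)|^pdx<\infty$ for some $p>1$. Then the least total capital $\sum_i\rho_i$ achievable with $m$ tranches exceeds the unconstrained minimum by at most*
$$\frac{C_n}{m^2}\Big(\int_{\underline x}^{\overline x}\sqrt{\lambda_X(x)}\,dx\Big)^2+o(m^{-2}).$$
*The coefficient of $m^{-2}$ cannot be lowered, even for coherent risk measures.*

The integrability condition holds for every loss with an atom at its cap.

### 5.2. Numerical Illustrations

Ghossoub and Zhu (2024) consider three agents and a Gamma loss with shape $2$ and scale $10$. Cap this loss at $100$. Its hazard rate is $x/(100+10x)$, so
$$I^2=10\big(\sqrt{110}-\operatorname{arsinh}\sqrt{10}\big)^2\approx743 .$$
For any three law-invariant convex risk measures, the extra capital is therefore at most $(310+o(1))/m^2$.

For an example at finite $m$, let $S$ be uniform on $(0,1)$ and $n=2$. Then $w((a,a'))=\sqrt{2a^2+2a'^2}-a-a'$. The points $j(j+\sqrt2)/(m(m+\sqrt2))$, for $0\le j\le m$, define a partition on which $w$ is constant. Such a partition is optimal (see Appendix C), and so
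$$w_m=\frac1{m(m+\sqrt2)} .$$
With ten tranches, the largest loss over all pairs of utilities lies between $0.0073$ and $0.0107$.

## 6. Conclusion

For a bounded endowment satisfying Assumption 2.2, $m$ single-holder tranches lose $O(m^{-2})$ in welfare, and $C_nI^2$ is the best constant that holds asymptotically in every economy. Two questions remain open. When $n\ge3$ and layers are divided unequally, the bounds of Theorem 4.1 need not agree. Also, the sharp constant for economies that vary with $m$ is determined here only for two agents, and without the restriction to positively homogeneous utilities.

## Appendix A. Proofs of the Main Results

### A.1. Preliminaries

For $J=(a,a')$, put $R_J=(F(a),F(a'-))$ and $\theta(J)=1-F(a)/F(a'-)$. Disjoint intervals have disjoint sets $R_J$, and
$$0\le(1-F(x)/\alpha)^+\le\theta(J)\qquad(x\in J,\ \alpha\in R_J). \tag{2}$$
We say that $k$ *matches* $h$ on $J$ if $\int_J(k-h)=\int_J(k-h)F=0$. In that case $A((h_i-k_i)\mathbf 1_J)$ vanishes outside $R_J$.

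Let $q$ be the left quantile function of $S$. By Fubini's theorem,
$$Au(\alpha)=\int_0^\alpha\frac1{s^2}\int_0^{q(s)}u(x)F(x)\,dx\,ds. \tag{3}$$
This has the following consequence.

**(M)** Suppose that $u$ vanishes outside $(a,a')$, is first non-negative and then non-positive, and satisfies $\int uF=0$. Then $Au$ is non-decreasing. It equals $0$ for $\alpha\le F(a)$ and $\int u$ for $\alpha\ge F(a')$.

Given a rule $h$, call $x$ *regular* if $f(x)>0$ and $x$ is a Lebesgue point of $h$. For an interval $J=(a,a+\delta)$ containing such an $x$, put
$$P_J=F(a+\delta)-F(a),\qquad G_J(t)=\frac{F(a+\delta t)-F(a)}{P_J}.$$
As $\delta\to0$, we have $P_J\sim\delta f(x)$, $G_J(t)\to t$ uniformly, and $h(a+\delta\,\cdot)\to h(x)$ in $L^1(0,1)$. For $\alpha=F(a)+zP_J$,
$$\alpha\,A(u\mathbf 1_J)(\alpha)=\delta P_J\int_0^1(z-G_J(t))^+u(a+\delta t)\,dt. \tag{4}$$
We use only countably many grids below, and we ignore their points.

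Under Assumption 2.2, let $\zeta=-\log F$ and $d\mu=(2+\zeta)^pdx$. Let $\nu$ be the Stieltjes measure on $(0,L)$ of $(1+\zeta)^{1-p}/(p-1)$. Then $\mu$ is finite, and $\nu$ has mass at most $1/(p-1)$.

**Lemma A.1.** *Suppose that Assumption 2.2 holds, and let $0\le u\le1$ and $N\ge1$. Every interval $J$ can be cut into at most $2N-1$ intervals $J'$ with*
$$\theta(J')\int_{J'}u\,dx\le N^{-2}\,\nu(J)\int_Ju\,d\mu .$$

*Proof.* For $J'=(a,a')$, put $z=\zeta(a'-)$ and $t=\min\{1,\zeta(a)-z\}$. Then $t\ge\theta(J')$, and
$$\nu(J')\ge\int_z^{z+t}(1+s)^{-p}ds\ge t(2+z)^{-p}.$$
Since $\zeta\ge z$ on $J'$, it follows that $\theta(J')\int_{J'}u\,dx\le\nu(J')\int_{J'}u\,d\mu$. Now cut $J$ at the quantiles of levels $1/N,\dots,(N-1)/N$ of each of the measures $\nu$ and $u\,d\mu$, restricted to $J$. ∎

For $\delta=L/M$ with $M\in\mathbb N$, divide $(0,L)$ into $M$ equal intervals, and let $J_\delta(x)$ be the one containing $x$. The parameter $\Lambda$ ranges over the positive integers.

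**Lemma A.2.** *Suppose that Assumption 2.2 holds. Then $I<\infty$. Let $N(J,\varepsilon)$ be positive integers, defined for all intervals $J$ and all small $\varepsilon>0$, such that*
$$N(J,\varepsilon)\le C\big(1+\sqrt{\mu(J)\nu(J)/\varepsilon}\big).$$
*Put*
$$\overline N(x)=\limsup_{\Lambda\to\infty}\ \limsup_{\delta\to0}\ \Lambda^{-1}N\big(J_\delta(x),\delta^2/\Lambda^2\big).$$
*Then $\overline N\le2^{p/2}C\sqrt r$ almost everywhere. For each $\beta>\int_0^L\overline N$, there are numbers $\varepsilon_m\sim\beta^2/m^2$ and, for large $m$, partitions of $(0,L)$ with $\sum_JN(J,\varepsilon_m)\le m$.*

*Proof.* Let $\mu_\delta(x)=\mu(J_\delta(x))/\delta$, and define $\nu_\delta$ likewise. The functions $\mu_\delta$ converge in $L^1$, and the $\nu_\delta$ are bounded in $L^1$. By the Cauchy–Schwarz inequality, the functions $\sqrt{\mu_\delta\nu_\delta}$ are uniformly integrable. They converge almost everywhere to
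$$\Big(\frac{2+\zeta}{1+\zeta}\Big)^{p/2}\sqrt r,$$
which lies between $\sqrt r$ and $2^{p/2}\sqrt r$. Hence $I<\infty$.

The expression in the definition of $\overline N$ is at most $C(\Lambda^{-1}+\sqrt{\mu_\delta\nu_\delta})$. This gives the bound on $\overline N$. It also justifies the reverse Fatou lemma, first in $\delta$ and then in $\Lambda$. The integral of that expression is $(\delta/\Lambda)\sum_JN(J,\delta^2/\Lambda^2)$. So, for some $\Lambda$ and all small $\delta$,
$$\sum_JN(J,\delta^2/\Lambda^2)\le\beta\Lambda/\delta .$$
Take $M=\lfloor mL/(\beta\Lambda)\rfloor$ and $\varepsilon_m=\delta^2/\Lambda^2$. ∎

### A.2. Proof of Theorem 3.4

Let $h$ be optimal and $N=\lfloor m/(4n)\rfloor$. For each $i$, cut $(0,L)$ by Lemma A.1 with $u=h_i$. The resulting functions $h_i\mathbf 1_J$ number at most $n(2N-1)$ and add up to $1$. Lemma 3.3 with $G=F$ assigns a set $D_{i,J}$ to each of them. Giving $D_{i,J}$ to agent $i$ defines a rule $k\in\mathcal K_m$.

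Fix $i$ and one of her intervals $J=(a,a')$. For $\alpha\le F(a)$ we have $A(h_i\mathbf 1_J)(\alpha)=0$. For $\alpha\ge F(a'-)$,
$$A(h_i\mathbf 1_J)(\alpha)=\int_{D_{i,J}}(1-F/\alpha)\le A\mathbf 1_{D_{i,J}}(\alpha).$$
Thus $A(h_i\mathbf 1_J-\mathbf 1_{D_{i,J}})\le0$ outside $R_J$. On $R_J$ it is at most $\theta(J)\int_Jh_i$, by (2). Since the sets $R_J$ are disjoint,
$$\max A(h_i-k_i)\le\frac1{(p-1)N^2}\int_0^Lh_i\,d\mu .$$
Sum over $i$ and apply Proposition 3.2. ∎

### A.3. Proof of the Lower Bound in Theorem 4.1

This subsection does not use Assumption 2.2.

**Lemma A.3.** *Let $t\in[0,1]$ and let $y\in C^1[0,1]$ be non-negative. Suppose that $y'$ is piecewise linear, with slopes in $\{1-t,-t\}$ and $M$ changes of slope. Then*
$$\int_0^1y\ge\frac{\gamma(t)}{6(M+2)^2}.$$

*Proof.* We may assume $0<t<1$. Cut $[0,1]$ at the interior local minima of $|y'|$, which include the interior zeros of $y'$. Between consecutive cuts, $|y'|$ has a local maximum, and there the slope of $y'$ changes. So there are at most $M+2$ pieces.

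On each piece, $y'$ has constant sign, and $|y'|$ first increases and then decreases, with one phase possibly absent. Reversing the direction of the variable preserves $y''$, so we may assume $y'\ge0$. Identify the piece with $[0,T]$. Then $y'(s)\ge\min\{(1-t)s,\ t(T-s)\}$. Since $y(0)\ge0$,
$$\int_0^Ty\ge\int_0^T(T-s)\min\{(1-t)s,\ t(T-s)\}\,ds=\frac{\gamma(t)T^3}6. \tag{5}$$
The lengths of the pieces add up to $1$, so their cubes add up to at least $(M+2)^{-2}$. ∎

**Proposition A.4.** *Let $h$ be a rule, and let $b_1,\dots,b_n$ be continuous on $[0,1]$ with $b=\sum_ib_i>0$. Suppose that, along a sequence $m\to\infty$, there are $k^m\in\mathcal K_m$ and $c^m\in\mathbb R^n$ with $\sum_ic_i^m=0$ and*
$$c_i^m+A(k_i^m-h_i)+m^{-2}b_i\ge0\quad\text{on }[0,1],\text{ for all }i. \tag{6}$$
*Let $N_m(B)$ be the number of attachment points of $k^m$ in an interval $B$. Then, along that sequence,*
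$$\liminf\frac{N_m(B)}m\ge\int_B\underline\kappa(h)\sqrt{\frac r{24\,b\circ F}}\,dx .$$

*Proof.* Fix $\Lambda$ and use the grid of mesh $\delta=\Lambda/m$. Let $x\in B$ be regular, and let $J=(a,a+\delta)$ be its grid interval. Write $\alpha=F(a)+zP_J$ with $z\in[0,1]$.

On this range, the function
$$l_i(z)=\frac{\alpha}{\delta P_J}\Big[c_i^m+A\big((k_i^m-h_i)\mathbf 1_{J^c}\big)(\alpha)\Big]$$
is affine, and $\sum_il_i=0$. Multiply (6) by $\alpha/(\delta P_J)$ and use (4). We obtain constants $\eta_m\to0$ such that, on $[0,1]$,
$$y_i(z):=l_i(z)+\int_0^1(z-t)^+\big(k_i^m(a+\delta t)-h_i(x)\big)\,dt+\frac{b_i(F(x))}{\Lambda^2r(x)}+\eta_m\ge0 .$$

The sum $\sum_iy_i$ is constant. Let $M_i$ be the number of jumps of $k_i^m$ in $J$. Lemma A.3 gives
$$\frac{b(F(x))}{\Lambda^2r(x)}+n\eta_m\ge\sum_i\frac{\gamma(h_i(x))}{6(M_i+2)^2}\ge\frac{\underline\kappa(h(x))^2}{24(N_m(J)+n)^2}.$$
For $n\ge3$, the last step is Hölder's inequality together with $\sum_iM_i=2N_m(J)$. For $n=2$, it follows from $M_1=M_2=N_m(J)$. Hence
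$$\liminf\frac{N_m(J)}\Lambda\ge\underline\kappa(h(x))\sqrt{\frac{r(x)}{24\,b(F(x))}}-\frac n\Lambda .$$

The step function equal to $N_m(J)/\Lambda$ on each grid interval $J\subseteq B$ has integral at most $N_m(B)/m$. Apply Fatou's lemma and let $\Lambda\to\infty$. ∎

Now suppose that $\liminf m^2d_m(h)<\beta<\infty$. Along a subsequence, there are $k^m\in\mathcal K_m$ for which the numbers $\varepsilon_i^m=\max A(h_i-k_i^m)$ add up to at most $\beta/m^2$. Then (6) holds with
$$b_i=\beta/n,\qquad c_i^m=\varepsilon_i^m-\frac1n\sum_j\varepsilon_j^m .$$
Taking $B=(0,L)$ gives $24\beta\ge\big(\int\underline\kappa(h)\sqrt r\big)^2$. This proves the lower bound. ∎

### A.4. Proof of the Upper Bound in Theorem 4.1

We first construct tranches on an interval where the rule is nearly constant and $F$ is nearly affine. Vectors carry the $\ell^1$ norm.

**Lemma A.5.** *Let $\xi\in\Delta$ and $\eta>0$. The following holds for all large integers $K$. Let $G$ be non-decreasing on $(0,1)$, let $h:(0,1)\to\Delta$ be measurable, and suppose that*
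$$\sup_t|G(t)-t|+\int_0^1|h-\xi|\le K^{-3}.$$
*Then there is a rule $k$ on $(0,1)$ with at most $\sigma(\xi)K+8n$ tranches such that $\int(k-h)=\int(k-h)G=0$ and*
$$\int_0^1(z-G)^+(h_i-k_i)\le K^{-2}\Big(\frac{\gamma(\xi_i)}{24}+\eta\Big)\quad\text{for all }z\in\mathbb R\text{ and all }i. \tag{7}$$

*Proof.* Once the two moments agree, the left side of (7) vanishes for $z\notin[-1,2]$. So we consider only bounded $z$. Implied constants depend only on $n$, $\xi$ and $\eta$.

*Step 1: a periodic rule.* Let $k^0$ be $1$-periodic, giving the agents consecutive intervals of lengths $\xi_1,\dots,\xi_n$. Fix $i$, put $u=k_i^0-\xi_i$, and let $u_1,u_2,u_3$ be its successive periodic primitives with mean zero.

If $0<\xi_i<1$, then $u_1$ vanishes at the midpoints of the intervals where $k_i^0$ is constant. Between these points it is, up to sign and reflection, the tent function in (5) with $t=\xi_i$ and $T=1/2$. So $u_2-\min u_2$ has mean $\gamma(\xi_i)/24$, that is,
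$$\min u_2=-\gamma(\xi_i)/24 .$$
This also holds for $\xi_i\in\{0,1\}$, where $u=0$.

*Step 2: shorter cycles near the ends.* Choose a smooth increasing bijection $\phi$ of $[0,1]$, with $\phi'^2\le1+\eta$ and with $\phi'=\phi''=0$ at both endpoints. Define $k^1(\phi(t))=k^0(Kt)$. This rule has at most $\sigma(\xi)K$ tranches.

For $z=\phi(t_0)$, let $H=(z-\phi)\phi'$. Then $H(0)=H'(0)=H(t_0)=0$ and $H'(t_0)=-\phi'(t_0)^2$. Three integrations by parts give
$$\int_0^1(z-x)^+(k_i^1-\xi_i)\,dx=\int_0^{t_0}u(Kt)H(t)\,dt=\frac{\phi'(t_0)^2u_2(Kt_0)}{K^2}+O(K^{-3}).$$
The same computation with $H=\phi'$ on $[0,1]$ gives $\int(k^1-\xi)=O(K^{-3})$. Taking $t_0=1$ above then gives $\int x(k^1-\xi)\,dx=O(K^{-3})$. Consequently,
$$\int_0^1(z-x)^+(\xi_i-k_i^1)\,dx\le\frac{(1+\eta)\gamma(\xi_i)}{24K^2}+O(K^{-3}). \tag{8}$$

Let $B_0=(0,K^{-2})$ and $B_1=(1-K^{-2},1)$. Compress $k^1$ affinely into the interval between them, and extend it by the value $\xi$ on $B_0\cup B_1$. The resulting rule $k^2$ satisfies (8) and the same two moment estimates.

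*Step 3: exact moments.* Call agent $i$ inactive if $\xi_i=0$. Apply Lemma 3.3 to $h$ and $G$, and let $D$ be the union of the sets assigned to inactive agents. Then $|D|\le K^{-3}$. Let $k^3$ follow this assignment on $D$ and equal $k^2$ elsewhere.

The vectors $\int(k^3-h)$ and $\int(k^3-h)G$ are $O(K^{-3})$, and they lie in
$$V=\Big\{v\in\mathbb R^n:\sum_iv_i=0,\ v_i=0\text{ for inactive }i\Big\}.$$
For large $K$, the sets $B_0\setminus D$ and $B_1\setminus D$ have measure at least $K^{-2}/2$. The mean of $G$ is at most $1/4$ on the first and at least $3/4$ on the second. Solving a $2\times2$ linear system, we find $v^0,v^1\in V$ of size $O(K^{-1})$ such that
$$k^4=k^3+v^0\mathbf 1_{B_0\setminus D}+v^1\mathbf 1_{B_1\setminus D}$$
has exactly the two moments of $h$. For large $K$, both $\xi+v^0$ and $\xi+v^1$ lie in $\Delta$, so $k^4$ is a rule.

Finally, apply Lemma 3.3 to $k^4$ on $B_0$ and on $B_1$, and call the result $k$. It has the moments of $h$, and at most $\sigma(\xi)K+4(2n-1)$ tranches.

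It remains to check (7). Replacing $(x,\xi)$ by $(G,h)$ in (8) costs $O(K^{-3})$. So does replacing $k^2$ by $k^4$, because $\int|k^4-k^2|=O(K^{-3})$. The last step preserves each agent's mass on $B_0$ and on $B_1$, where $G$ oscillates by $O(K^{-2})$, so it costs $O(K^{-4})$. Since $\gamma\le1$, (7) holds for large $K$. ∎

**Lemma A.6.** *Let $h$ and $\pi$ be rules such that $\pi_i=0$ wherever $h_i=0$, and let $\eta,\eta'>0$. There exist $c\in\Delta$ and a bounded measurable $v:(0,L)\to\mathbb R^n$ such that:*

*(i) $h+\varepsilon v$ is a rule for all small $\varepsilon>0$;*

*(ii) the function $b=c+Av$ takes values in $\Delta$;*

*(iii) the set $E=\{x:f(x)>0,\ |b(F(x))-\pi(x)|>\eta\}$ has measure at most $\eta'$.*

*Proof.* We may assume that $\{f>0\}$ has positive measure. Fix a small $t>0$. For an interval with centre $x$ and radius $\delta$, let
$$B^+=(x+(1-2t)\delta,\ x+(1-t)\delta),$$
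and let $B^-$ be its reflection about $x$. For almost every $x$ with $f(x)>0$, the following hold for all small $\delta$:

- $|\pi-\pi(x)|\le\eta$ on all but a fraction $t$ of the interval;
- $\int_{B^\pm}h_i>0$ whenever $h_i(x)>0$;
- $F(x+(1-t)\delta)<F(x+\delta)$.

The first two follow from Lebesgue's differentiation theorem, and the third from $f(x)>0$. By Vitali's covering theorem, finitely many disjoint such intervals cover $\{f>0\}$ up to measure $t$. Let $x_1<\dots<x_M$ be their centres.

Let $l<M$, $\pi_i(x_l)>0$ and $\pi_j(x_{l+1})>0$. Consider
$$u=\frac{h_i\mathbf 1_{B_l^+}}{\int_{B_l^+}h_iF}-\frac{h_j\mathbf 1_{B_{l+1}^-}}{\int_{B_{l+1}^-}h_jF}.$$
Then $\int uF=0$, and the third property gives $\int u>0$. Let $u_{ij}^l=u/\int u$. By (M), $Au_{ij}^l$ rises monotonically from $0$ to $1$ between $F(\inf B_l^+)$ and $F(\sup B_{l+1}^-)$. These ranges are ordered in $l$ and do not overlap. Put
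$$c=\pi(x_1),\qquad v=\sum_{l<M}\sum_{i,j}\pi_i(x_l)\,\pi_j(x_{l+1})\,u_{ij}^l\,(e_j-e_i).$$

We have $\sum_iv_i=0$ and $v_i\ge-Ch_i$ for some constant $C$, which proves (i). On the $l$-th range,
$$b=\sum_{i,j}\pi_i(x_l)\,\pi_j(x_{l+1})\big[(1-Au_{ij}^l)\,e_i+(Au_{ij}^l)\,e_j\big]\in\Delta .$$
Outside these ranges, $b$ equals one of the vectors $\pi(x_l)$. This proves (ii). Finally, $b(F(x))=\pi(x_l)$ for $x$ between $B_l^-$ and $B_l^+$. Hence $|E|\le t+3tL$, which gives (iii) for small $t$. ∎

We now prove the upper bound. Write $\Gamma=\Gamma(h)$ and $\sigma=\sigma(h)$. Let $\pi_i=\gamma(h_i)/\Gamma$ where $\Gamma>0$, and $\pi=h$ elsewhere. Thus $\gamma(h_i)=\Gamma\pi_i$ everywhere. Fix $\eta,\eta'\in(0,1)$, take $c,v,b,E$ from Lemma A.6, and put $h^\varepsilon=h+\varepsilon v$.

Let $N(J,\varepsilon)$ be the least number of tranches of a rule $k$ on $J$ that matches $h^\varepsilon$ on $J$ and satisfies
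$$A\big((h_i^\varepsilon-k_i)\mathbf 1_J\big)\le\varepsilon(b_i+3\eta)\quad\text{on }R_J,\text{ for all }i. \tag{9}$$
Join such rules over a partition of $(0,L)$. At each $\alpha$, at most one interval contributes, so
$$A(h_i-k_i)=A(h_i^\varepsilon-k_i)-\varepsilon Av_i\le\varepsilon(c_i+3\eta).$$
Therefore
$$d_m(h)\le(1+3n\eta)\,\varepsilon\quad\text{whenever }\sum_JN(J,\varepsilon)\le m. \tag{10}$$

We bound $N(J,\varepsilon)$ in two ways. First, use Lemma A.1 with $u=1$ to cut $J$ into intervals $J'$ with $\theta(J')|J'|\le\eta\varepsilon$, and apply Lemma 3.3 on each. By (2), the resulting rule satisfies (9). So Lemma A.2 applies with $C=4n/\sqrt\eta$.

Second, let $x\notin E$ be regular. Put $J=J_\delta(x)$, $\varepsilon=\delta^2/\Lambda^2$ and
$$K=\Big\lceil\Lambda\sqrt{r(x)\,(\Gamma(x)/24+\eta)}\Big\rceil .$$
For large $\Lambda$, and then small $\delta$, Lemma A.5 applies to $G_J$ and the rescaled $h^\varepsilon$, with $\xi=h(x)$ and with $\eta^2$ in place of $\eta$. By (4), the left side of (9) is then at most
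$$(1+o(1))\,\varepsilon\,\frac{\Gamma(x)\pi_i(x)/24+\eta^2}{\Gamma(x)/24+\eta}\le\varepsilon\big(\pi_i(x)+\eta+o(1)\big)$$
as $\delta\to0$. Since $b$ is continuous, $b_i\ge\pi_i(x)-\eta-o(1)$ on $R_J$. So (9) holds for small $\delta$, and $\overline N\le\sigma\sqrt{r(\Gamma/24+\eta)}$ at $x$.

Lemma A.2 and (10) now give
$$\limsup_{m\to\infty} m\sqrt{d_m(h)}\le\sqrt{1+3n\eta}\,\Big(\int_0^L\sigma\sqrt{r(\Gamma/24+\eta)}+\frac{2^{p/2}\,4n}{\sqrt\eta}\int_E\sqrt r\Big).$$
Let $\eta'\to0$ and then $\eta\to0$, using $I<\infty$. ∎

### A.5. Proofs of Theorem 4.2(iii) and Corollary 4.3

*Theorem 4.2(iii).* We may assume $I>0$.

*Step 1: the economy.* Let $\lambda_0$ be the image of the probability measure $I^{-1}\sqrt r\,dx$ under $F$. It is atomless, because $F$ is injective on $\{f>0\}$. Choose points $0<\alpha_0<\dots<\alpha_{2n}$ in its support, with positive mass between consecutive points. The sets
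$$B_j=\{x:\alpha_{2j-2}<F(x)<\alpha_{2j}\},\qquad1\le j\le n,$$
are disjoint and have positive measure. For $\eta\in(0,1)$, let $h=(1-\eta)\mathbf 1/n+\eta e_j$ on $B_j$, and $h=\mathbf 1/n$ elsewhere.

Put $\bar u_i=\int Ah_i\,d\lambda_0$ and $\psi_i=Ah_i-\bar u_i$. Define
$$U_i(Z)=\min\Big\{\int Q_\alpha(Z)\,d\lambda(\alpha):\ \lambda\text{ a probability on }[0,1],\ \int\psi_i\,d\lambda=0\Big\}.$$
These are law-invariant positively homogeneous monetary utilities, and $U_i(Y_i^h)=\bar u_i$. Since $\lambda_0$ is feasible for every agent, each rule has welfare at most $\int A1\,d\lambda_0=\sum_i\bar u_i$. So $h$ is optimal.

*Step 2: the $\psi_i$ are linearly independent in $L^1(\lambda_0)$.* Suppose that $\sum_it_i\psi_i=0$ almost everywhere, and put $u=\sum_it_ih_i$. By continuity, the function $\alpha\mapsto\int(\alpha-F)^+u$ agrees with a linear function at all the points $\alpha_j$.

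The second divided difference of $\alpha\mapsto(\alpha-s)^+$ at $\alpha_{2j-2},\alpha_{2j-1},\alpha_{2j}$ is positive for $s\in(\alpha_{2j-2},\alpha_{2j})$ and zero otherwise. Since $u$ is constant on $B_j$, it must vanish there. So $\frac{1-\eta}n\sum_it_i+\eta t_j=0$ for all $j$, which forces $t=0$.

*Step 3: the loss.* The minimax theorem of Sion (1958), applied to a bi-affine separately continuous function with $\lambda$ in a weakly compact convex set, gives
$$U_i(Z)=\sup_{t\in\mathbb R}\ \min_\alpha\{Q_\alpha(Z)+t\psi_i(\alpha)\}.$$
Let $\beta>\liminf m^2\ell_m(\mathbf U)$. Along a subsequence, there are therefore $k^m\in\mathcal K_m$ and reals $t_i^m,\varepsilon_i^m$ with
$$\sum_i\varepsilon_i^m=\beta/m^2,\qquad Ak_i^m+t_i^m\psi_i\ge\bar u_i-\varepsilon_i^m .$$
With $s_i^m=m^2(1+t_i^m)$, the inequality reads
$$A(k_i^m-h_i)+m^{-2}s_i^m\psi_i+\varepsilon_i^m\ge0 .$$

Summing over $i$ gives $\sum_is_i^m\psi_i\ge-\beta$. This function has $\lambda_0$-mean zero, so its norm in $L^1(\lambda_0)$ is at most $2\beta$. By Step 2, the vectors $s^m$ are bounded, and we may assume that $s^m\to s$.

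For any $\beta'>\beta$, condition (6) then holds for large $m$, with
$$c_i^m=\varepsilon_i^m-\frac{\beta}{nm^2},\qquad b_i=s_i\psi_i+\frac{\beta'}n .$$
Here $b=\sum_ib_i\ge\beta'-\beta>0$ and $\int b\,d\lambda_0=\beta'$. Let $\kappa_\eta=\min_x\underline\kappa(h(x))$. Proposition A.4 and Jensen's inequality give
$$1\ge\frac{\kappa_\eta I}{\sqrt{24}}\int b^{-1/2}\,d\lambda_0\ge\frac{\kappa_\eta I}{\sqrt{24\beta'}} .$$
Hence $\liminf m^2\ell_m(\mathbf U)\ge\kappa_\eta^2I^2/24$. This bound tends to $C_nI^2$ as $\eta\to0$. ∎

*Corollary 4.3.* For any $\beta>C_nI^2$, condition (6) holds for large $m$ with $h\equiv\mathbf 1/n$ and $b_i=\beta/n$, as at the end of A.3. Letting $\beta\downarrow C_nI^2$ gives $\liminf N_m(B)/m\ge I^{-1}\int_B\sqrt r$. The same bound holds for the intervals on either side of $B$. Since there are fewer than $m$ attachment points in all, the claim follows. ∎

## Appendix B. A Counterexample to the Quadratic Rate when $p=1$

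Let $L=e^{-2}$ and
$$F(x)=\exp\Big(-\frac1{x\log^2x}\Big),\qquad0<x<L,$$
with the remaining mass at $L$. Then $\int_0^L|\log F|=1/2$. However, $\sqrt{r(x)}\sim1/(x|\log x|)$ as $x\to0$, so $I=\infty$. By Proposition 3.2 and the lower bound in Theorem 4.1, the economy of Theorem 4.2(ii) satisfies $m^2\ell_m\to\infty$.

## Appendix C. Proof of Theorem 4.5

For $J=(a,a')$, let $u_J=\mathbf 1_{(a,z_J)}-\mathbf 1_{(z_J,a')}$. If $|u|\le1$ and $\int_JuF=0$, then
$$\int_Ju=\int_Ju\Big(1-\frac F{F(z_J)}\Big)\le\int_J\Big|1-\frac F{F(z_J)}\Big|=\int_Ju_J=w(J). \tag{11}$$
So $w(J)$ is the maximum of $\int_Ju$ over such $u$. In particular, $w$ is monotone under inclusion. Using $F(a'-)$ in place of $F(z_J)$ also gives $w(J)\le\theta(J)|J|$.

If some partition into at most $m$ intervals has $w\le\varepsilon$ throughout, then $w_m\le\varepsilon$. Indeed, any partition into $m$ intervals has a member that contains none of the cut points of the first. In particular, a partition on which $w$ is constant is optimal.

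By Proposition 3.2, $\sup_{\mathbf U}\ell_m(\mathbf U)=\sup_hd_m(h)$.

*Upper bound.* Fix $h$ and $\varepsilon>w_{m-1}$. We construct $k$ on successive intervals $J_j=(x_{j-1},x_j)$, starting from $x_0=0$ and stopping when $L$ is reached.

Let $j$ be odd. For $x\in(x_{j-1},L]$, give $(x_{j-1},z)$ to agent 1 and $(z,x)$ to agent 2, where $z\in[x_{j-1},x]$ is determined by $\int_{x_{j-1}}^x(k_1-h_1)F=0$. The quantity $\int_{x_{j-1}}^x(k_1-h_1)$ is continuous in $x$ and starts from $0$. Let $x_j$ be the first $x$ at which it equals $\varepsilon$, or $L$ if there is none. For even $j$, exchange the two agents.

By (M), $A(k_1-h_1)$ alternately rises from $0$ to $\varepsilon$ and falls back, with the last move possibly incomplete. So it stays in $[0,\varepsilon]$, and $\sum_i\max A(h_i-k_i)\le\varepsilon$.

By (11), $w(J_j)\ge\varepsilon$ whenever $x_j<L$. If $x_{m-1}<L$, then extending $J_{m-1}$ to $L$ would give $w_{m-1}\ge\varepsilon$, a contradiction. So there are at most $m-1$ intervals. The second part of each and the first part of the next have the same holder, so $k\in\mathcal K_m$. Hence $d_m(h)\le\varepsilon$, and we let $\varepsilon\downarrow w_{m-1}$.

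*Lower bound.* Take a partition into intervals $J_j=(x_{j-1},x_j)$, for $1\le j\le m+1$. Put $z_0=0$ and $z_j=z_{J_j}$. Let $h$ give the $m+1$ intervals $(z_j,z_{j+1})$ alternately to the two agents, and be arbitrary beyond $z_{m+1}$.

A rule $k\in\mathcal K_m$ cannot agree with $h$ on a set of positive measure in each of these intervals. So, for some $j$ and some agent $i$, the function $u=k_i-h_i$ equals $1$ almost everywhere on $(z_j,z_{j+1})$. The total compensation that $k$ requires is $\max Au-\min Au$. Put $V(x)=\int_0^xuF$, and consider two cases.

- Suppose that $V(x_j)\ge0$, which is automatic if $j=0$. On $J=J_{j+1}$ we have $u\ge u_J$, so $V(x)\ge\int_{x_j}^xu_JF$. By (3) and (M), $Au$ rises by at least $w(J)$ between $F(x_j)$ and $F(x_{j+1})$.
- Suppose that $V(x_j)<0$. On $J=J_j$ we have $-u\le u_J$, so $V(x)\le\int_x^{x_j}u_JF=-\int_{x_{j-1}}^xu_JF$. Then $Au$ falls by at least $w(J)$ between $F(x_{j-1})$ and $F(x_j)$.

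Thus $d_m(h)\ge\min_jw(J_j)$. Taking the supremum over partitions gives $w_{m+1}$.

*Asymptotics.* Suppose that Assumption 2.2 holds. It remains to show that $m^2w_m\to I^2/4$.

Let $f(x)>0$, and divide $J_\delta(x)$ into a fixed number $K$ of equal intervals $J'$. Each $z_{J'}$ is within $o(\delta)$ of the midpoint of $J'$. So (11) gives
$$w(J')=(1+o(1))\,\frac{r(x)\delta^2}{4K^2}\qquad(\delta\to0). \tag{12}$$

Let $N(J,\varepsilon)$ be the least size of a partition of $J$ into intervals with $w\le\varepsilon$. By Lemma A.1, Lemma A.2 applies with $C=2$. By (12), $\overline N\le\sqrt r/2$ almost everywhere. Hence $\limsup m^2w_m\le I^2/4$.

Conversely, let $0<\beta<I/2$, and choose $\Lambda$ with $I/2-L/\Lambda>\beta$. By (12), for small $\delta$ the interval $J_\delta(x)$ contains at least $\Lambda\sqrt{r(x)}/2-1$ disjoint intervals with $w\ge\delta^2/\Lambda^2$. By Fatou's lemma, $(0,L)$ contains at least $\beta\Lambda/\delta$ such intervals for small $\delta$. Take $\delta=L/\lceil mL/(\beta\Lambda)\rceil$ and enlarge $m$ of them to a partition. This gives $\liminf m^2w_m\ge\beta^2$, and we let $\beta\uparrow I/2$.

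The last equality in the theorem follows from Theorem 4.2, since $C_2=1/8$. ∎
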